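# Convex Extensions of Boolean Data by Reordering a Walk

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Ekin, Hammer and Kogan proved that one can decide whether Boolean data have a $k$-convex extension by merging nearby terms of the positive data and testing the result against the negative data. We give a short, self-contained proof of this theorem, for every $k\ge 2$ and with the same running time. It rests on one observation: a walk through true points of a $k$-convex function stays true when its steps are reordered. No description of the prime implicants or connected components of such a function is needed. We also derive the accompanying results on uniqueness and PAC-learnability.

# 1 Introduction

Logical analysis of data looks for Boolean functions that fit given positive and negative observations and have some prescribed structure. One such structure is $k$-convexity, which asks that all shortest paths between two true points be true whenever the points are at most $k$ apart.

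Ekin, Hammer and Kogan [5, Theorem 4.1 and Corollary 4.2] characterized the data that admit a $k$-convex extension, and showed how to find the least one with quadratically many comparisons of terms. We regard this as their main theorem, since their later algorithms and their learning result all use it. Its difficulty lies in showing that merging two nearby terms adds only points which every $k$-convex extension must accept. In [5], the correctness of merging is quoted from [6], together with a characterization of $k$-convex functions by their prime implicants.

The same fact has been reached in other ways. Stadtländer, Horváth and Wrobel [11] generalize the theorem to metric spaces, starting from a decomposition of weakly convex sets into separated blocks. For $k=2$, merging subcubes is a standard tool in bootstrap percolation [1, 2]. Slivken [10, Lemmas 2.1 and 2.2] justifies it for Hamming graphs in two stages: an induction on dimension merges a subcube with a point, and an increasing chain of subcubes then absorbs a second subcube point by point. One can also appeal to Chepoi's theorem that connected, locally convex subgraphs of weakly modular graphs are convex (see [4]).

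In this paper we merge the two terms in one stage, for all $k\ge2$. We take a single walk that visits both terms, and reorder its steps so that it passes through any desired point of the merged term. The only outside fact used is that a list can be put in any order by exchanging adjacent entries. Moving a walk across a square is a familiar device in the study of cube complexes, and the theorems and the merging rule are those of [5, 6]. Our contribution is the shorter argument.

The whole proof of the main theorem consists of Lemma 3.2, Proposition 3.5 and Theorem 4.1. The rest of Section 4 and Section 5 derive the results of [5] on the largest $k$, uniqueness and learnability.

# 2 Basic Concepts

## 2.1 Boolean functions

We identify a Boolean function on $B^n=\{0,1\}^n$ with its set of true points. Thus $f\le g$ means inclusion, and $g$ is then a *majorant* of $f$. The Hamming distance is denoted by $d$. A point $z$ is *between* $x$ and $y$ if it agrees with them wherever they agree with each other or, equivalently, if it lies on a shortest path from $x$ to $y$.

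A *term* is a conjunction of literals on distinct variables, the empty conjunction being $1$. Its points form a subcube, which contains everything between any two of its points. A term $P\le f$ is an *implicant* of $f$, and a maximal implicant is *prime*. A *DNF* $\Phi$ is a disjunction of terms, whose number is $|\Phi|$.

For terms $P$ and $Q$, let $d(P,Q)$ be the number of variables occurring in them with opposite signs. This is also the least distance from a point of $P$ to a point of $Q$. Let $[P,Q]$ be the conjunction of their common literals, which is the smallest term containing both. Both $d(P,Q)$ and $[P,Q]$ can be computed in $O(n)$ time.

A *walk* consists of a starting point and a list of variables, called its *steps*, which are flipped in turn. A variable may be listed several times. The walk is *true* for $f$ if all the points it visits are true.

## 2.2 Partially-defined Boolean functions

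Two DNFs are *orthogonal* if they have no common true point, that is, if $d(P,Q)\ge1$ for all terms $P$ of the first and $Q$ of the second. A *partially-defined Boolean function* (pdBf) is given by a pair $(\Phi_T,\Phi_F)$ of orthogonal DNFs, describing the positive and the negative data. Explicit lists of points are a special case. In running times we assume that $\Phi_T$ is nonempty.

An *extension* is a majorant of $\Phi_T$ disjoint from $\Phi_F$. A *positive pattern* is a term that meets $\Phi_T$ and avoids $\Phi_F$. An extension is a *theory* if it has a DNF made of positive patterns.

# 3 Convex Functions

Throughout, $k$ is an integer with $2\le k\le n$.

**Definition 3.1** *A function is $k$-convex if it contains every point lying between two of its true points at distance at most $k$.*

**Lemma 3.2** *If $P$ and $Q$ are implicants of a $k$-convex function and $d(P,Q)\le k$, then $[P,Q]$ is an implicant too.*

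**Proof.** A true walk stays true when its steps are reordered. Indeed, exchanging two consecutive distinct steps changes just one visited point. The new point is between its predecessor and its successor, which are true and at distance $2\le k$.

Choose $x\in P$ and $y\in Q$ with $d(x,y)\le k$. Starting from $x$, walk inside $P$ through all its points and back to $x$, take a shortest path to $y$, and walk inside $Q$ through all its points. This walk is true. It flips every variable absent from $[P,Q]$, because such a variable takes both values on $P\cup Q$.

A point $z\in[P,Q]$ differs from $x$ only in such variables. For each variable in which they differ, move one step flipping it to the front of the list. The reordered walk visits $z$, so $z$ is true. □

**Example 3.3** Let $P=\bar x_1\bar x_2\bar x_4$ and $Q=x_1x_2\bar x_3$ be implicants of a 2-convex function on $B^4$. The walk from $0000$ with steps $x_3,x_3,x_1,x_2,x_4$ is true and visits all of $P\cup Q$. In the order $x_1,x_3,x_4,x_3,x_2$ it passes through $1011$. Every other point of $[P,Q]=1$ is reached in the same way.

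**Definition 3.4** *A merge replaces two terms $P,Q$ of a DNF with $d(P,Q)\le k$ by $[P,Q]$. We write $[\Phi]_k$ for any DNF obtained from $\Phi$ by merging until no merge is possible, and call it the $k$-convex hull of $\Phi$.*

Deleting a term contained in another term is itself a merge. The definition therefore covers the $k$-convexification method of [5, 6].

**Proposition 3.5** *The DNF $[\Phi]_k$ represents the least $k$-convex majorant of $\Phi$, and can be found in $O(n|\Phi|^2)$ time.*

**Proof.** Merging loses no points, so $\Phi\le[\Phi]_k$. Distinct terms of $[\Phi]_k$ are more than $k$ apart. Hence two true points at distance at most $k$ lie in the same term, along with everything between them, and $[\Phi]_k$ is $k$-convex. If $f\ge\Phi$ is $k$-convex, then by Lemma 3.2 all terms remain implicants of $f$ after each merge. Thus $[\Phi]_k\le f$.

The procedure in Figure 1 performs only merges and keeps the terms of $L$ more than $k$ apart, so it returns $[\Phi]_k$. Each scan of $L$ costs $O(n|\Phi|)$ and ends with a deletion or an insertion. There are $|\Phi|$ insertions, and hence at most $|\Phi|$ deletions. □

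Figure 1: Procedure **hull** (DNF $\Phi$, integer $k$)

```
L := empty list
for each term P of Φ
    while a scan of L finds a term Q with d(P,Q) ≤ k
        delete Q from L
        P := [P,Q]
    insert P into L
return the disjunction of the terms in L
```

**Remark 3.6** The main theorem does not need prime implicants, but their description now follows. A true walk of $[\Phi]_k$ cannot pass from one term to another, so every implicant lies in a single term. Since the terms are disjoint, they are exactly the prime implicants, and none is redundant. In particular, $[\Phi]_k$ does not depend on the order of merging. Taking for $\Phi$ a DNF of a $k$-convex function, we recover the result of [6] that its prime implicants are more than $k$ apart.

# 4 Convex Theories of PDBFs

Fix a pdBf $(\Phi_T,\Phi_F)$, and put
$$h=[\Phi_T]_k,\qquad \tau=n|\Phi_T|\,(|\Phi_T|+|\Phi_F|).$$

**Theorem 4.1 (Ekin, Hammer, Kogan)** *The pdBf has a $k$-convex extension exactly when $h$ is orthogonal to $\Phi_F$. In that case $h$ is both its least $k$-convex extension and its least $k$-convex theory. Constructing $h$ and testing the condition take $O(\tau)$ time.*

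**Proof.** By Proposition 3.5, every $k$-convex extension contains $h$. So none exists if $h$ meets $\Phi_F$, and otherwise $h$ is the least one. It is then a theory, since each of its terms contains a term of $\Phi_T$. Constructing $h$ costs $O(n|\Phi_T|^2)$. Comparing its at most $|\Phi_T|$ terms with those of $\Phi_F$ costs $O(n|\Phi_T||\Phi_F|)$. □

This completes the proof of the main theorem. Lemma 3.2 also gives short proofs of the results on uniqueness. The following corollary collects Theorems 4.4, 4.5 and 4.7 of [5].

**Corollary 4.2** *Suppose that a $k$-convex extension exists. Then one can*

1. *find the largest $\chi\le n$ admitting a $\chi$-convex extension, and the prime DNF of the least $\chi$-convex theory, in $O(\tau\log n)$ time;*
2. *decide whether $h$ is the only $k$-convex theory in $O(n|\Phi_T|\tau)$ time;*
3. *decide whether all $k$-convex extensions agree at a given point $x$ in $O(\tau)$ time, and whether all $k$-convex theories do so in $O(|\Phi_T|\tau)$ time.*

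**Proof.** Since $(k+1)$-convexity implies $k$-convexity, part 1 follows by binary search from Theorem 4.1 and Remark 3.6.

Call a term $R$ *admissible* if it is an implicant of some $k$-convex extension. This holds exactly when $[\Phi_T\vee R]_k$ is orthogonal to $\Phi_F$, which can be tested in $O(\tau)$ time. If an admissible $R$ meets $\Phi_T$, then $[\Phi_T\vee R]_k$ is a theory, because each of its terms meets $\Phi_T$.

For part 2, test the at most $n|\Phi_T|$ terms obtained by deleting one literal from a term of $h$. None is an implicant of $h$, by Remark 3.6, so an admissible one yields a second theory. Conversely, a $k$-convex theory $g\ne h$ contains a positive pattern $Q\not\le h$. This pattern meets some term $P$ of $h\le g$, so $[P,Q]\le g$ by Lemma 3.2. As $Q\not\le P$, some literal of $P$ is missing from $[P,Q]$. Deleting it from $P$ gives an admissible term.

For part 3, if $h(x)=1$, then all $k$-convex extensions are true at $x$. Suppose $h(x)=0$, and let $X$ be the term whose only point is $x$. The extensions disagree at $x$ exactly when $X$ is admissible. The theories disagree exactly when $[X,P]$ is admissible for some term $P$ of $\Phi_T$. Indeed, such a term yields a theory true at $x$. Conversely, a $k$-convex theory $g$ true at $x$ contains a positive pattern $Q$ covering $x$. This pattern meets some term $P$ of $\Phi_T$, and Lemma 3.2 gives $[X,P]\le[Q,P]\le g$. □

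# 5 Probabilistic Properties

A learner receives independent examples from an unknown distribution on $B^n$, labeled by an unknown function $f$ in a given class. The *error* of its output is the probability of disagreeing with $f$ on a fresh example. The class is *PAC-learnable* if some learner outputs a member of the class whose error exceeds $\epsilon$ with probability less than $\delta$, using time and examples polynomial in $n$, $1/\epsilon$ and $1/\delta$.

We now prove Theorem 6.11 of [5]. We keep its general plan, but need neither prime implicants nor VC-dimension. The packing arguments go back to Gilbert [7] and Plotkin [9], and the two sampling arguments are standard (see [3]). We quote only the following case of Hoeffding's inequality [8], valid for $c>0$:
$$\sum_{i\le(1/2-c)n}\binom ni\le 2^ne^{-2c^2n}.\tag{1}$$

**Theorem 5.1 (Ekin, Hammer, Kogan)** *The class of $k$-convex functions on $B^n$ is*

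1. *not PAC-learnable if $k\le(\frac12-c)n$ for a constant $c>0$;*
2. *PAC-learnable if $k>\frac n2-1$, by a learner that uses only the positive examples.*

**Proof.** For part 1, let $M$ be a maximal set of points at pairwise distances greater than $k$. The balls of radius $k$ around these points cover $B^n$, so $|M|\ge e^{2c^2n}$ by (1). Every subset of $M$ is $k$-convex. Let $f$ be a uniformly random subset, and draw examples uniformly from $M$.

After at most $|M|/2$ examples, at least half of $M$ is unseen, and its labels are fair bits independent of the sample. The expected error is therefore at least $1/4$. A learner achieving $\epsilon=\delta=1/8$ has expected error less than $\epsilon+\delta=1/4$, so it needs more than $|M|/2$ examples.

For part 2, output the hull $h$ of the positive examples. By Theorem 4.1, it is $k$-convex, fits the whole sample, and is found in polynomial time. Choose a point in each of its $s$ terms, and write these points as vectors $v_1,\dots,v_s\in\{-1,1\}^n$. For $i\ne j$ we have $v_i\cdot v_j\le n-2(k+1)\le-1$. Hence
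$$0\le\|v_1+\dots+v_s\|^2\le sn-s(s-1),$$
and $s\le n+1$.

At most $(3^n+1)^{n+1}\le4^{n(n+1)}$ functions have a DNF with so few terms. Any one of them with error above $\epsilon$ fits $N$ examples with probability less than $e^{-\epsilon N}$. By the union bound,
$$N=\left\lceil\frac{n(n+1)\ln4+\ln(1/\delta)}{\epsilon}\right\rceil$$
examples suffice. □

# 6 Concluding Remarks

The proof of Lemma 3.2 uses convexity in two separate ways. Convexity at distance $k$ supplies one true path between the two terms, and convexity at distance $2$ allows steps to be exchanged. The second use explains the hypothesis $k\ge2$. For $k=1$ every function satisfies Definition 3.1, and the lemma fails: the implicants $x_1$ and $x_2$ of $x_1\vee x_2$ intersect, but $[x_1,x_2]=1$.

# References

[1] J. Balogh and B. Bollobás. Bootstrap percolation on the hypercube, *Probability Theory and Related Fields*, **134** (2006), 624–648.

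[2] J. Balogh, B. Bollobás, and R. Morris. *Bootstrap percolation in high dimensions*, arXiv:0907.3097.

[3] A. Blumer, A. Ehrenfeucht, D. Haussler, and M.K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension, *Journal of the ACM*, **36** (1989), 929–965.

[4] J. Chalopin, V. Chepoi, H. Hirai, and D. Osajda. *Weakly modular graphs and nonpositive curvature*, arXiv:1409.3892.

[5] O. Ekin, P.L. Hammer, and A. Kogan. *Convexity and Logical Analysis of Data*, DIMACS Technical Report 98-09, 1998; also *Theoretical Computer Science*, **244** (2000), 95–116. Statement numbers refer to the report.

[6] O. Ekin, P.L. Hammer, and A. Kogan. On connected Boolean functions, *Discrete Applied Mathematics*, **96–97** (1999), 337–362. Its results are cited as stated in [5]; we have not consulted the original proofs.

[7] E.N. Gilbert. A comparison of signalling alphabets, *Bell System Technical Journal*, **31** (1952), 504–522.

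[8] W. Hoeffding. Probability inequalities for sums of bounded random variables, *Journal of the American Statistical Association*, **58** (1963), 13–30.

[9] M. Plotkin. Binary codes with specified minimum distance, *IRE Transactions on Information Theory*, **6** (1960), 445–450.

[10] E. Slivken. *Bootstrap percolation on the Hamming torus with threshold 2*, arXiv:1407.2317.

[11] E. Stadtländer, T. Horváth, and S. Wrobel. *Learning weakly convex sets in metric spaces*, arXiv:2105.06251.
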